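\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Dsh}{D_{\mathrm{sh}}}
\newcommand{\Dpt}{D_{\mathrm{pt}}}
\newcommand{\us}{\underline{s}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Minimax Rates for Learning Kolmogorov--Arnold Networks\\ in Uniform and Besov Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function computed by a Kolmogorov--Arnold network (KAN) with $s$-smooth activations can be learned in mean square at the one-dimensional rate, whatever the input dimension $d$. We determine how much of this advantage survives when the error is measured uniformly, or on derivatives. For every $s\ge1$, and for networks of any sufficiently large fixed size with no restriction on their wiring, the minimax rate in the interior uniform norm is $n^{-s/(2s+D)+o(1)}$, where $D=\max\{d/2,\,1+(d-1)/s\}$. Thus the network structure can halve the dimension, and can do no more. We also find the exact exponent for the uniform estimation of derivatives, and we show that the one-dimensional exponent holds in the Besov norm $B^\alpha_{p,q}$ if and only if $p(s-\alpha)\le 2s+1$. The results extend to compositions of functions of $t$ variables. The main step is a sharp lower bound on the volume of a peak of a deep network, valid under arbitrary cancellation between its neurons.
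\end{abstract}

\section{Introduction}

Kolmogorov--Arnold networks~\cite{KAN} compute by adding and composing trainable functions of one variable. Their main theoretical attraction is a scaling law. If the target is itself such a network, with $s$-smooth activations, then splines on $G$ knots approximate it to order $G^{-s}$ in every dimension $d$. The statistical counterpart predates the architecture. From $n$ noisy samples, such a target can be learned with root mean square error $n^{-s/(2s+1)}$, up to logarithms~\cite{HM,BB,SH}, whereas the rate for a general $s$-smooth function is $n^{-s/(2s+d)}$~\cite{Stone}. Results of this kind are a standard explanation of how deep models escape the curse of dimensionality.

These guarantees control an average error in the values of the function. Kratsios, Kim and Furuya~\cite{KKF} argue that applications to partial differential equations need derivatives as well, and they give approximation rates for residual KANs in Besov norms. Their sample complexity bound, however, again concerns an averaged loss on function values. This leaves a basic question: in which of these stronger norms can a KAN be \emph{learned} at a dimension-free rate, and what is the rate otherwise?

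\paragraph{Why Should the Norm Change the Dimension?}
A peak of height $G^{-s}$ is invisible in the data if its volume is below $G^{2s}/n$. Uniform rates therefore depend on how narrow a peak the model allows. The peak of a ridge function runs along a hyperplane and has volume $1/G$. A network can make a narrower one in two ways. An activation applied to $|x|^2$ gives a bump of volume $G^{-d/2}$. Nearly identical neurons can also cancel everywhere except on a small sheet, of volume $G^{-1-(d-1)/s}$. The difficulty is to show that no further depth or cancellation does better.

\medskip\noindent\textbf{Contribution:}
We prove that these two constructions are extremal among all networks of fixed size (Theorem~\ref{thm:peak}), with no identifiability or non-degeneracy assumption. We deduce the exact minimax exponent for learning a network and its derivatives uniformly (Theorem~\ref{thm:uniform}). We then identify exactly the Besov norms in which the dimension-free exponent holds (Theorem~\ref{thm:besov}). Neurons may have $t\ge 1$ inputs, so the results also cover the compositional models, with a common smoothness, that are used to study multilayer perceptrons.

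\subsection{Related Works}

The $L^2$ theory of compositional models is developed in~\cite{HM,BB,SH,KL,NL}. Ni et al.~\cite{Ni} stress that the KAN scaling law is a property of the target class, and we take this class as our object of study. Ding et al.~\cite{Ding} give uniform convergence guarantees for networks with smooth activations.

The closest work is that of Juditsky, Lepski and Tsybakov~\cite{JLT}. They study uniform estimation of a single composition, with a $\gamma$-smooth univariate outer function and an arbitrary $\beta$-smooth inner function of $d$ variables. They prove lower bounds for all $\gamma,\beta$, and matching upper bounds for $\gamma,\beta\le2$. The quantity $1+(d-1)/\beta$ and the use of local models for the inner function are theirs. They also observed that their lower bound applies to $g(\varphi_1(x_1)+\varphi_2(x_2))$, so that $L^2$ and uniform rates differ. To our knowledge, the uniform rate was not known for general networks. The regime $d/2$ does not occur in~\cite{JLT}. Our bump lies in their class for every $\beta$, so their lower bound is not sharp when $d\ge3$ and $\beta$ is large.

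Several ideas in our proofs are borrowed. Removing ridge summands by finite differences is classical; see~\cite{DS}, and~\cite{VH} for curved level sets in the plane. The induction that handles non-commuting differences is modelled on Bergelson's PET induction~\cite{Berg}. The passage from an inequality to a linear estimator follows~\cite{Donoho}, and~\cite{CL} for unions of convex sets. Our global tests are of Yatracos type~\cite{Yat}.

\paragraph{Organization}
Section~\ref{s:bg} defines the networks, the norms and the learning problem. Section~\ref{s:main} states the results. Appendix~\ref{a:peak} proves the bound on peaks, and Appendix~\ref{a:stat} proves the statistical statements.

\section{Background}\label{s:bg}

Throughout, $\X=[-1,1]^d$ and $Q=[-\frac12,\frac12]^d$. We write $|A|$ for the Lebesgue measure of a set $A$.

\subsection{Smooth Kolmogorov--Arnold Networks}

Let $s\ge1$ and $\us=\lceil s\rceil-1$. The norm $\|g\|_{C^s}$ is the maximum of the uniform norms of the derivatives of order at most $\us$ and of the $(s-\us)$-H\"older constants of those of order $\us$.

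\begin{definition}[Smooth Networks]
Let $1\le t<d$, $m\in\mathbb N$ and $B\ge1$. The class $\K=\K(d,t,s,m,B)$ consists of the functions $f:\X\to\R$ computed from $z_i=x_i$, $i\le d$, by
\[
u_j=A_j(1,z_1,\dots,z_{d+j-1})^{\top},\qquad z_{d+j}=g_j(u_j)\quad(1\le j\le m),\qquad f=A_{m+1}(1,z_1,\dots,z_{d+m})^{\top}.
\]
Here $g_j:\R^t\to\R$ satisfies $\|g_j\|_{C^s}\le B$, and the matrices $A_j$ have entries in $[-B,B]$.
\end{definition}

The case $t=1$ covers KANs of any depth and width, with or without residual connections. No limit is placed on the number of knots. We use two standard facts. By the chain rule, $\K$ is bounded in $C^s(\X)$. Moreover, for $0<\varepsilon\le1$,
\begin{equation}\label{eq:entropy}
\K\text{ has an $\varepsilon$-net in the uniform norm with at most }\exp(C\varepsilon^{-t/s})\text{ elements}.
\end{equation}
Indeed, the $u_j$ stay in a bounded set, H\"older balls on a bounded subset of $\R^t$ have nets of this size~\cite{KT}, and $f$ depends on the $g_j$ and $A_j$ in a Lipschitz manner.

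\subsection{Besov Norms}

Let $\Delta_z^Nf(x)=\sum_{k=0}^N(-1)^k\binom Nk f(x+kz)$. Let $\omega_N(f,\tau)_p$ be the supremum, over $|z|\le\tau$, of the $L^p$ norm of $\Delta^N_zf$ on $\{x\in Q:x+Nz\in Q\}$. For $\alpha>0$ and $1\le p,q\le\infty$, the norm of $B^\alpha_{p,q}(Q)$ is
\[
\|f\|_{\alpha,p,q}=\|f\|_{L^p(Q)}+\big\|\tau^{-\alpha}\omega_N(f,\tau)_p\big\|_{L^q((0,1),\,d\tau/\tau)} .
\]
All integers $N>\alpha$ give equivalent norms~\cite{DP}. For $\alpha=0$ we use the norm of $L^p(Q)$.

\subsection{The Learning Problem}

We observe $Y_i=f(X_i)+\xi_i$ for $i\le n$. The $X_i$ are uniform on $\X$, the $\xi_i$ are standard normal, and all are independent. The minimax risk is
\[
\mathcal R_n(\alpha,p,q)=\inf_{\hat f}\ \sup_{f\in\K}\ \mathbb E\|\hat f-f\|_{\alpha,p,q},
\]
where the infimum runs over all estimators. As in~\cite{JLT}, the loss is measured away from the boundary of the sampling domain. Section~\ref{s:impl} explains why.

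\section{Main Results}\label{s:main}

The sheet and the point bump of the introduction correspond to the two dimensions
\[
\Dsh=t+\frac{d-t}{s},\qquad \Dpt=\frac{d+t-1}{2}.
\]
Put $D=\max\{\Dsh,\Dpt\}$ and $m_0=2^{d-t}+d$. The assumption $m\ge m_0$ is needed only to realize these two examples. All upper bounds on the risk hold for every $m$.

\begin{theorem}[Smooth Networks Have No Narrow Peaks]\label{thm:peak}
For every $\eta>0$ there is $c=c(d,t,s,m,B,\eta)>0$ such that, for all $f\in\K$ and $x_0\in Q$,
\[
\big|\{x\in\X:\ |f(x)|\ge c|f(x_0)|\}\big|\ \ge\ c\,|f(x_0)|^{D/s+\eta}.
\]
If $m\ge m_0$, then $D$ cannot be replaced by a smaller number.
\end{theorem}
\begin{proof}See Appendix~\ref{a:peak}, and Lemma~\ref{lem:lower} for sharpness.\end{proof}

Smoothness alone gives the exponent $d/s$. The improved exponent is the same for all depths and widths, and it determines the uniform learning rate.

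\begin{theorem}[Minimax Rates in Uniform Norms]\label{thm:uniform}
Let $m\ge m_0$, $0\le\alpha<s$ and $1\le q\le\infty$. Then $\mathcal R_n(\alpha,\infty,q)=n^{-r+o(1)}$, where
\[
r=\min\Big\{\frac{s-\alpha}{2s+1+(d-1)/s},\ \frac{2s-\alpha}{4s+d}\Big\}\quad\text{if }t=1,
\qquad
r=\frac{s-\alpha}{2s+D}\quad\text{if }t\ge2 .
\]
In particular, the minimax rate in $L^\infty(Q)$ is $n^{-s/(2s+D)+o(1)}$ for every $t$.
\end{theorem}
\begin{proof}See Appendix~\ref{a:stat}.\end{proof}

We next locate the value of $p$ at which the ambient dimension enters. Put
\[
r_p(x)=\frac{s-\alpha+(x-t)/p}{2s+x}.
\]

\begin{theorem}[The Besov Norms with Dimension-Free Rates]\label{thm:besov}
Let $m\ge m_0$, $0\le\alpha<s$ and $1\le p,q\le\infty$.
\begin{enumerate}
\item[(i)] If $p(s-\alpha)\le2s+t$, then $\mathcal R_n(\alpha,p,q)=n^{-(s-\alpha)/(2s+t)+o(1)}$.
\item[(ii)] If $p(s-\alpha)>2s+t$, then $r_p(\Dsh)<(s-\alpha)/(2s+t)$ and
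\[
n^{-r_p(\Dsh)}\lesssim\mathcal R_n(\alpha,p,q)\le n^{-r_p(D)+o(1)} .
\]
\end{enumerate}
Hence the exponent is determined for all $\alpha,p,q$ whenever $(d-t-1)s\le2(d-t)$. This includes all $s\le2$, and all KANs of two variables.
\end{theorem}
\begin{proof}See Appendix~\ref{a:stat}.\end{proof}

\subsection{Implications: How Much Dimension Does a KAN Remove?}\label{s:impl}

No learner can estimate all $s$-smooth KANs uniformly with a better exponent than that of unstructured $2s$-smooth functions. Take $d=20$ and $s=4$, the order of cubic splines. The exponent is then $4/9$ in $L^2$ and $2/9$ in $L^\infty$, against $1/7$ without structure. By contrast, Theorem~\ref{thm:besov} shows that the $L^2$-based norms used for partial differential equations always keep the one-dimensional exponent.

Theorem~\ref{thm:peak} also converts a mean square error into a uniform one, however the network was trained. The difference of two networks is a network, so
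\[
\|f-f'\|_{L^\infty(Q)}\lesssim\|f-f'\|_{L^2(\X)}^{2s/(2s+D)-\eta}\qquad(f,f'\in\K).
\]

Finally, the restriction to the interior is necessary. A ridge function $g(x_1+\dots+x_d)$ can have a peak of height $G^{-s}$ and volume $G^{-d}$ at a corner of $\X$. At a corner, the structure therefore brings no improvement at all.

\section{Conclusion}

We have found the exact exponent at which smooth KANs and their derivatives can be learned uniformly, and the exact range of Besov norms in which the one-dimensional exponent holds. Some questions remain open. Our upper bounds contain factors $n^{o(1)}$, and all activations share one smoothness. When $\Dpt>\Dsh$, we do not determine the exponent for finite $p$ above the threshold. We make no claim about the cost of computing our estimator.

\appendix

\section{Proof of the Peak Bound}\label{a:peak}

We first write a network locally as a sum of boundedly many simple pieces. We then show that each piece is annihilated by a large family of curved finite differences. Finally, we remove the pieces one at a time.

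Fix a small $\eta>0$. The letter $C$ denotes constants that depend only on $d,t,s,m,B$. Constants implied by $O(\cdot)$ and $\lesssim$ may also depend on $\eta$ and on the order of a derivative. For large $G$ put
\[
h=G^{-1/s},\qquad\kappa=G^{-\eta}.
\]
Fix an integer $N\ge(s+1)/\eta$, so that $G\kappa^N\le G^{-s}$. We call a polynomial \emph{bounded} if its degree and coefficients are $O(1)$.

\subsection{Local Expansion of a Network}

\begin{definition}[Packets]
A \emph{shape} consists of $k=O(1)$ bounded polynomial maps $U_1,\dots,U_k:\R^d\to\R^t$ and frequencies
\begin{equation}\label{eq:shape}
G\ge\mu_1\ge\dots\ge\mu_k\ge1/h,\qquad \mu_1\cdots\mu_k\le G\mu_1^{(k-1)/s}.
\end{equation}
A \emph{packet} of this shape is a function $T=\Phi\circ\Gamma$, where $\Gamma(x)=(x,\mu_1U_1(x),\dots,\mu_kU_k(x))$ and $\Phi$ is smooth, with derivatives of orders $0$ to $N$ bounded by $G$.
\end{definition}

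The packets of a given shape form a symmetric convex set, and each is $O(G^2)$-Lipschitz on $\X$.

\begin{lemma}[Expansion into Packets]\label{lem:expand}
There is a collection of $G^{O(1)}$ lists, each of $O(1)$ shapes, with the following property. For every $f\in\K$ and $x_0\in Q$, there are packets $T_1,\dots,T_J$, whose shapes form one of the lists, such that
\[
f=T_1+\dots+T_J+O(G^{-s+C\eta})\quad\text{on }B(x_0,h).
\]
\end{lemma}

\begin{proof}
\textbf{Step 1 -- A polynomial network.}
Replace $g_j$ by its Taylor polynomial of degree $\us$ at $u_j(x_0)$, and round the coefficients to multiples of $1/G$. Call the result $P_j$. Round the entries of the $A_j$ in the same way. Let $U_j$, $Z_i$ and $\tilde f$ be the counterparts of $u_j$, $z_i$ and $f$ in the new network. They are bounded polynomials, and there are $G^{O(1)}$ possibilities for them. We have $|g_j-P_j|\lesssim h^s=1/G$ within distance $O(h)$ of $u_j(x_0)$. By induction,
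\begin{equation}\label{eq:close}
|u_j-U_j|+|z_i-Z_i|\lesssim1/G\quad\text{on }B(x_0,h).
\end{equation}

\step{Step 2 -- Frequency bands.}
Fix $O(1)$ numbers $1/h=\nu_0<\nu_1<\cdots$ that end at $G$ and have consecutive ratios at most $G^\eta$. For $g=g_j$, let $g^{[\nu]}$ be the convolution of $g$ with a smooth compactly supported kernel of width $1/\nu$ that reproduces polynomials of degree $\us$. Then $\partial^\beta(g-g^{[\nu]})=O(\nu^{|\beta|-s})$ for $|\beta|\le\us$, and $\partial^\beta g^{[\nu]}=O(\nu^{|\beta|-s})$ for $|\beta|>\us$.

Put $g_{\nu_i}=g^{[\nu_i]}-g^{[\nu_{i-1}]}$ for $i\ge1$. Let $g_{\nu_0}$ be $g^{[\nu_0]}-P_j$ times a smooth cutoff at scale $h$ that equals $1$ near $U_j(B(x_0,h))$. Near that set $g^{[G]}=P_j+\sum_\nu g_\nu$, and for all $\beta$
\begin{equation}\label{eq:bands}
\|\partial^\beta g_\nu\|_\infty\lesssim G^{s\eta}\nu^{|\beta|-s}.
\end{equation}

\step{Step 3 -- Propagation through the network.}
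Call a function a \emph{term} if it has the form
\[
G^{ks\eta}\,\varpi\,P(x)\prod_{i=1}^k\phi_i\big(\mu_iU_{j_i}(x)\big),\qquad
\varpi=(\max_i\mu_i)^{k-1}\prod_{i=1}^k\mu_i^{-s}.
\]
Here $k\ge1$, each $\mu_i$ is one of the $\nu$'s, $P$ is a bounded polynomial, and each $\phi_i$ is $O(1)$ with all its derivatives. A product of terms is a term, and so is a bounded polynomial times a term. By~\eqref{eq:bands}, the product of $\partial^\beta g_\nu(U_j)$ and $|\beta|$ terms is also a term. Indeed, if these have $k_1,\dots,k_{|\beta|}$ factors, then the product has $k=1+\sum k_i$ factors, and $|\beta|+\sum(k_i-1)=k-1$.

We claim that $f-\tilde f$, each $z_i-Z_i$, and each coordinate of $u_j-U_j$ is a sum of $O(1)$ terms plus $O(G^{-s})$ on $B(x_0,h)$. We argue by induction along the network. An affine step takes a bounded linear combination of earlier differences and adds $G^{-1}$ times a bounded polynomial. The latter is a term with $k=1$ and $\mu_1=1/h$. For an activation, put $e=u_j-U_j$. Taylor's formula, \eqref{eq:close} and Step 2 give
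\[
z_{d+j}-Z_{d+j}=\sum_{1\le|\beta|\le\us}\frac{\partial^\beta P_j(U_j)}{\beta!}e^\beta+\sum_{|\beta|\le\us}\sum_\nu\frac{\partial^\beta g_\nu(U_j)}{\beta!}e^\beta+O(G^{-s}).
\]
The total coefficient of each $e^\beta$ is $O(1)$. We may therefore replace $e$ by its expansion into terms at a cost of $O(G^{-s})$. This proves the claim, with $k\le C$ throughout.

Discard the terms with $\varpi<G^{-s}$, at a cost of $O(G^{-s+C\eta})$. After reordering, the frequencies of the other terms satisfy~\eqref{eq:shape}. Since $\varpi\le1$ and $\eta$ is small, these terms agree on $\X$ with packets once $G$ is large. So does $\tilde f$, with $k=1$ and $\mu_1=1/h$.
\end{proof}

Our goal is the following inequality. Case (b) is needed only for derivatives of KANs.

\begin{proposition}[A Remez-Type Inequality for Sums of Packets]\label{prop:remez}
Let $F$ be a sum of $O(1)$ packets, and let $x_0\in Q$. Define a functional $\Lambda$ and a volume $V$ in one of two ways.
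\begin{enumerate}
\item[(a)] $\Lambda F=F(x_0)$ and $V=\kappa^{3d+1}G^{-D}$.
\item[(b)] Suppose that $t=1$ and $D>\Dsh$. Fix $\ell\in[\frac12,1]$ and put $D(\ell)=\Dsh+2(1-\ell)(D-\Dsh)$. Let $\Lambda F=\Delta_z^NF(x_0)$ with $|z|\le\kappa^3G^{-\ell}$, and let $V=\kappa^{3d+1}G^{-D(\ell)}$.
\end{enumerate}
If $|F|\le\theta$ on $B(x_0,h)$ outside a set of measure at most $V$, then $|\Lambda F|\lesssim\theta+G^{-s}$.
\end{proposition}

We may assume that $\theta\ge G^{-s}$. It suffices to show that every sequence of instances with $G\to\infty$ has a subsequence along which $\Lambda F=O(\theta)$. Until the proposition is proved, all objects depend on the index of such a sequence, and $O(\cdot)$ and $o(\cdot)$ refer to it. Note that $s>2$ in case (b).

\subsection{The Geometry of One Packet}

A \emph{scale} is one of the $O(1)$ numbers $R=\kappa^i$, $i\in\mathbb N$, with $\kappa^2G^{-\max\{1/2,1/s\}}\le R\le\kappa h$. An \emph{$R$-ball at $x$} is a ball $B(x,c_0R)$, where $c_0>0$ is constant along the sequence. We decrease $c_0$ freely.

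For $l\ge1$, let $\GG_l(x,R)$ consist of the smooth maps $\chi$, defined on an $R$-ball at $x$, such that
\[
\partial^\beta(\chi-\mathrm{id})=O(\kappa^lR^{1-|\beta|})\quad\text{for every }\beta .
\]
Two maps are identified if they agree on an $R$-ball for large $G$. After rescaling to $R=1$, these are the $O(\kappa^l)$ perturbations of the identity in $C^\infty$, so they form a group. Moreover,
\begin{equation}\label{eq:comm}
[\GG_1,\GG_l]\subset\GG_{l+1}.
\end{equation}
Indeed, take $R=1$, $\chi=\mathrm{id}+\phi\in\GG_l$ and $w=\mathrm{id}+\psi\in\GG_1$. Then
$\chi\circ w-w\circ\chi=(\phi\circ w-\phi)-(\psi\circ\chi-\psi)$,
which is $O(\kappa^{l+1})$ with all derivatives. In particular, each $\GG_l$ is normal in $\GG_1$.

\begin{definition}[Flat Functions]
A function $T$ is \emph{flat at $(x,R)$} if $T=S\circ\chi$ on an $R$-ball at $x$, with a \emph{chart} $\chi\in\GG_1(x,R)$, and the following holds. There is a set $E\subset B(0,\kappa R)$ with $|E|/V\to\infty$ such that, on an $R$-ball at $x$, the function $S$ is $O(G^2)$-Lipschitz and $\sup_{v\in E}|\Delta_v^NS|=O(G^{-s})$.
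\end{definition}

Flatness is unaffected when $x$ is moved by $o(R)$.

\begin{lemma}[Every Packet Is Flat at Some Scale]\label{lem:flat}
Let $T=\Phi\circ\Gamma$ be a packet and let $x\in\X$. Along a subsequence, either $T$ is flat at $(x,R)$ for some scale $R$, or we are in case (b) and
\begin{equation}\label{eq:slow}
\partial^\beta\Gamma=O(G^{\ell|\beta|})\quad\text{on }B(x,G^{-\ell}),\text{ for all }\beta\ne0 .
\end{equation}
\end{lemma}

\begin{proof}
We pass to a subsequence along which each finite choice below is constant.

\step{Step 1 -- Exponents.}
Write $\br{y}=\max\{1,y\}$, $a_*=s/(2s-1)$ and $\nu=G\mu_1^{1/s-1}$. By~\eqref{eq:shape}, the numbers $\mu_i\mu_1^{-1/s}$ with $i\ge2$ are at least $1$, and their product is at most $G/\mu_1$. Also $R\mu_1^{1/s}\le1$ for $R\le h$. Hence
\begin{equation}\label{eq:others}
\mu_i\le\nu\quad(i\ge2),\qquad \prod_{i\ge2}\br{R\mu_i}\le\br{R\nu}\quad(R\le h).
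\end{equation}
If $\mu_1\ge G^{a_*}$, define $a$ by $\mu_1=G^a$, and let $G^{-c}$ be the point of $[1/G,1]$ nearest to the least singular value of the $t\times d$ Jacobian $A=\mathrm DU_1(x)$. If $\mu_1<G^{a_*}$, put $a=a_*$ and $c=0$. In both cases put $b=1-a+a/s$. Then $b\le a$, with equality when $a=a_*$. Moreover, $\mu_1\le G^a$ and $\mu_i\le G^b$ for $i\ge2$.

For $R\le h$, the matrix $L=R\,\mathrm D\Gamma(x)$ satisfies
\begin{equation}\label{eq:det}
\det(I+L^\top L)^{1/2}\lesssim\br{RG^a}^{t-1}\br{RG^{a-c}}\br{RG^b}^{t}.
\end{equation}
To see this, apply $\det(I+\sum L_i^\top L_i)\le\prod\det(I+L_i^\top L_i)$ to the blocks $RI$ and $R\mu_i\mathrm DU_i(x)$ of $L$. In the first case $\nu=G^b$, and~\eqref{eq:others} gives~\eqref{eq:det}. In the second case, \eqref{eq:others} gives $\prod_{i\ge1}\br{R\mu_i}\le\max\{1,R\mu_1,R^2G\mu_1^{1/s}\}\le\br{RG^{a_*}}^2$, and~\eqref{eq:det} follows again.

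\step{Step 2 -- The chart.}
Put
\[
\rho=\max\{1/s,\rho'\},\qquad \rho'=\min\big\{a/2,\ \max\{c,(b+c)/2\}\big\},
\]
and choose a scale $R\in[\kappa^2G^{-\rho},\kappa G^{-\rho}]$. If $\rho\ge a/2$, take $\chi=\mathrm{id}$, and note that $\mu_iR^2\le1$ for all $i$.

Otherwise $c\le\rho<1/2$ and $b+c\le2\rho$. In particular we are in the first case of Step 1, and $A$ has a right inverse $A^+$ of norm at most $G^c$. We straighten $U_1$ by
\[
\chi(y)=y+A^+\big(U_1(y)-U_1(x)-A(y-x)\big),\quad\text{so that}\quad U_1(y)=U_1(x)+A(\chi(y)-x).
\]
Since $RG^c\le\kappa$, we have $\chi\in\GG_1(x,R)$, and $\chi^{\pm1}(x+R\xi)=x+R\xi+O(R^2G^c)$ with all $\xi$-derivatives. Furthermore, $\mu_iR^2G^c\le1$ for $i\ge2$.

With either choice of $\chi$, for $|\xi|\le1/2$,
\[
\Gamma\circ\chi^{-1}(x+R\xi)=\Gamma(x)+L\xi+O(1)\quad\text{with all $\xi$-derivatives}.
\]
Let $S=T\circ\chi^{-1}$ and $E=\{R\xi:|\xi|^2+|L\xi|^2\le\kappa^2\}$. For $v\in E$ and $i\ge1$, the $i$th derivative of $\Gamma\circ\chi^{-1}$ in the direction $v$ is $O(\kappa^i)$. By the chain rule, $\Delta_v^NS=O(G\kappa^N)=O(G^{-s})$ on an $R$-ball at $x$.

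\step{Step 3 -- The volume of $E$.}
Since $a+b\le1+1/s$ and $1/s\le\rho\le1$,
\begin{equation}\label{eq:ab}
(a-\rho)_++(b-\rho)_+\le1-\rho .
\end{equation}
Put $d'=d-t+1\ge2$. From~\eqref{eq:det} and~\eqref{eq:ab},
\begin{equation}\label{eq:vol}
|E|\gtrsim\kappa^{3d}G^{-(t-1+\delta)},\qquad \delta=d'\rho+(a-c-\rho)_++(b-\rho)_+ .
\end{equation}

\step{Step 4 -- A bound on $\delta$.}
Put $\lambda=\max\{a-c,b\}$, $\delta_1=1+(d'-1)/s$ and $\delta_0=\max\{\delta_1,d'/2\}$. Thus $\Dsh=t-1+\delta_1$ and $D=t-1+\delta_0$. We claim that $(\lambda,\delta)$ belongs to
\[
\Sigma=\big\{(\lambda,\delta):\ \delta\le\delta_0,\ \ \delta\le\delta_1+2(1-\lambda)(\delta_0-\delta_1)\big\}.
\]
This set is convex, is stable under decreasing either coordinate, and contains $(1,\delta_1)$ and $(\frac12,\delta_0)$. If $\rho=1/s$, then~\eqref{eq:ab} gives $\delta\le\delta_1$, and the claim follows. So assume that $\rho=\rho'$ and $s>2$. There are three cases.

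\emph{Case 1: $b\le c\le a/2$.} Here $\rho=c$ and $(\lambda,\delta)=(a-c,\,a+(d'-2)c)$. Both coordinates are at most those of $(1-2c)(1,1)+2c(\frac12,\frac{d'}2)$, which lies in $\Sigma$.

\emph{Case 2: $c\le\min\{b,a-b\}$.} Here $\rho=(b+c)/2$, and
\[
(\lambda,\delta)=\big(a-c,\ a+b-c+(d'-2)(b+c)/2\big)
\]
is an affine function of $(a,c)$. It suffices to check the vertices of the polygon $a_*\le a\le1$, $0\le c\le\min\{b,a-b\}$. Two vertices have $c=b$ and fall under Case 1. At $(a,c)=(1,0)$ we get $\delta=1+d'/(2s)\le\delta_1$. At $(a_*,0)$, both inequalities defining $\Sigma$ follow from
\[
s(d'+2)/2\le\delta_1+(2s-2)\delta_0 .
\]
For $d'=2$, the right side is $2s+1-1/s\ge2s$. For $d'\ge3$, it is at least $sd'/2+(s-1)\delta_1$, and $(s-1)\delta_1\ge(s-1)(1+2/s)\ge s$.

\emph{Case 3: $\max\{c,(b+c)/2\}>a/2$.} Here $\rho=a/2$. Decrease $c$ until equality holds, which happens at some $c\ge0$ because $b\le a$. This does not decrease $\lambda$ or $\delta$, and it leads to Case 1 or Case 2.

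\step{Step 5 -- Conclusion.}
In case (a), \eqref{eq:vol} and $\delta\le\delta_0$ give $|E|/V\gtrsim1/\kappa$, so $T$ is flat. In case (b) the same holds if $\lambda>\ell$, because then $\delta\le D(\ell)$.

Finally, suppose that $t=1$ and $\lambda\le\ell$. On $B(x,G^{-\ell})$ we have $\mu_1|\nabla U_1|\lesssim G^{a-c}+G^{1-\ell}\lesssim G^\ell$, and $\mu_i\le G^\ell$ for $i\ge2$. The higher derivatives of $\Gamma$ are $O(G)$, and $G\le G^{2\ell}$. This is~\eqref{eq:slow}.
\end{proof}

\subsection{From One Packet to a Sum of Packets}

A finite difference that removes one flat summand creates several copies of every other summand. The charts of these copies are very close to each other, by~\eqref{eq:comm}, and this makes the process terminate.

Fix a scale $R$ and finitely many \emph{marked points} within $o(R)$ of $x_0$. Write $\GG_l=\GG_l(x_0,R)$. Call a function on an $R$-ball at $x_0$ \emph{small} if it is $O(\theta)$ outside a set of measure $O(V)$.

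\begin{lemma}[Elimination of Flat Summands]\label{lem:elim}
Let $H=\sum_iT_i+\sum_jH_j+O(G^{-s})$ be small, where both sums are finite and each $T_i$ is flat at $(x_0,R)$. Then there is a small function $H'$ such that:
\begin{enumerate}
\item[(i)] $H'=H+O(\theta)$ at the marked points;
\item[(ii)] up to $O(G^{-s})$, $H'$ is a finite linear combination, with constant coefficients, of functions $H_j\circ w$ with $w\in\GG_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1 -- One move.}
Let $S\circ\chi$ be a flat summand with set $E$, and let $\tau_v$ denote translation by $v$. For $v\in E$, the maps $w_k=\chi^{-1}\tau_{kv}\chi$ lie in $\GG_1$. A \emph{move with chart $\chi$} replaces $H$ by
\[
\sum_{k=0}^N(-1)^k\binom Nk H\circ w_k .
\]
The new function is small, because the $w_k$ are uniformly bi-Lipschitz. For a marked point $y$ and $k\ge1$, the set of $v$ for which $w_k(y)$ falls in the exceptional set of $H$ has measure $O(V)=o(|E|)$. We choose $v\in E$ outside all these sets. The move then changes the values at the marked points by $O(\theta)$.

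The chosen summand becomes $(\Delta_v^NS)\circ\chi=O(G^{-s})$. Any other flat summand $S'\circ\chi'$ becomes a combination of $N+1$ \emph{descendants}
\[
S'\circ\chi'\circ w_k=(S'\circ\tau_{kv})\circ\chi'_k,\qquad \chi'_k=\tau_{kv}^{-1}(\chi'\chi^{-1})\tau_{kv}\,\chi .
\]
Each descendant is flat, with chart $\chi_k'$. By~\eqref{eq:comm},
\begin{equation}\label{eq:coset}
\chi'\equiv\chi\pmod{\GG_l}\quad\Longrightarrow\quad\chi_k'\equiv\chi'\pmod{\GG_{l+1}} .
\end{equation}

\step{Step 2 -- Termination.}
We prove the following by downward induction on $l$. \emph{A finite family of flat summands whose charts lie in one coset of $\GG_l$ can be removed, together with its descendants, by finitely many moves with charts in that coset.}

Start with an $l$ so large that $G^2\kappa^l\le G^{-s}$. By the Lipschitz bound, we may replace all the charts of the family by one of them, $\chi$, at a cost of $O(G^{-s})$. A move now removes one member. It turns each other member $S'\circ\chi$ into the single flat function $(\Delta_v^NS')\circ\chi$. So each move shortens the family by one.

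Suppose that the statement holds for $l+1$. The charts of the family occupy finitely many cosets of $\GG_{l+1}$. Remove the members in one of these cosets, using the statement for $l+1$. The moves involved have charts congruent modulo $\GG_l$ to those of all the other members. By~\eqref{eq:coset}, the descendants of the other members stay in their cosets of $\GG_{l+1}$. The family is thus still finite, and it occupies one coset fewer. Repeating this removes it.

The statement for $l=1$ removes all the $T_i$ and proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:remez}]
List the scales as $R_1>\dots>R_I$. Mark $x_0$ in case (a), and the points $x_0+kz$, $0\le k\le N$, in case (b). In the latter case $|z|\le\kappa R_I$.

We treat the scales in decreasing order, starting from $H=F$. Before stage $i$, we have a small function $H$ that equals $F+O(\theta)$ at the marked points. Up to $O(G^{-s})$, it is a finite linear combination of functions $T\circ W$ such that:
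\begin{itemize}
\item $T$ is one of the original packets;
\item $W=w_1\circ\dots\circ w_{i-1}$ with $w_j\in\GG_1(x_0,R_j)$;
\item for each $j<i$, the packet $T$ is not flat at $(W(x_0),R_j)$ along any subsequence.
\end{itemize}
Pass to a subsequence so that, for each of these summands, $T$ is flat at $(W(x_0),R_i)$ either along the whole sequence or along no subsequence.

In the first case, $T\circ W$ is flat at $(x_0,R_i)$. Indeed, $W=\tau\circ W_0$, where $\tau$ is the translation taking $x_0$ to $W(x_0)$ and $W_0\in\GG_1(x_0,R_i)$. If $T=S\circ\chi$, then $T\circ W=(S\circ\tau)\circ(\tau^{-1}\chi\tau W_0)$. Remove these summands by Lemma~\ref{lem:elim}. The others are replaced by functions $T\circ W\circ w_i$. Since $W(w_i(x_0))-W(x_0)=O(\kappa R_i)$, the third property now holds for all $j\le i$. This completes stage $i$.

After stage $I$, apply Lemma~\ref{lem:flat} to each remaining summand at the point $W(x_0)$. In case (a) we conclude that no summand remains. Hence $H(x_0)=O(G^{-s})$ and $F(x_0)=O(\theta)$.

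In case (b), along a subsequence, each remaining summand satisfies~\eqref{eq:slow} at $W(x_0)$. For $i\ge1$, the $i$th derivative of the curve $\sigma\mapsto W(x_0+\sigma z)$, $0\le\sigma\le N$, is $O(|z|^iR_I^{1-i})=O(\kappa^iG^{-\ell})$. The $i$th derivative of $\Gamma$ along this curve is therefore $O(\kappa^i)$. It follows that $\Delta_z^N(T\circ W)(x_0)=O(G\kappa^N)=O(G^{-s})$, and so $\Lambda F=O(\theta)$.
\end{proof}

\begin{proof}[Proof of the inequality in Theorem~\ref{thm:peak}]
Let $\varepsilon=|f(x_0)|>0$. Choose $G$ so that the error $G^{-s+C\eta}$ in Lemma~\ref{lem:expand} equals $c_1\varepsilon$, where $c_1$ is a small constant. Since $\K$ is bounded, $G$ is large. Suppose that $|f|\le c_1\varepsilon$ outside a set of measure $V=\kappa^{3d+1}G^{-D}$. Lemma~\ref{lem:expand} and Proposition~\ref{prop:remez}(a) then give $\varepsilon\lesssim c_1\varepsilon$, which is false for small $c_1$. Hence $|\{|f|>c_1\varepsilon\}|>V\gtrsim\varepsilon^{D/s+C\eta}$, and $\eta$ is arbitrary.
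\end{proof}

\section{Proof of the Learning Guarantees}\label{a:stat}

\subsection{Lower Bounds}

\begin{lemma}[Bumps and Sheets]\label{lem:lower}
If $m\ge m_0$, then the lower bounds in Theorems~\ref{thm:uniform} and~\ref{thm:besov} hold, and $D$ is optimal in Theorem~\ref{thm:peak}.
\end{lemma}

\begin{proof}
The Kullback--Leibler divergence between the laws of the data under $f$ and $f'$ is at most $n\|f-f'\|^2_{L^2(\X)}$. We use the two-point and Fano bounds~\cite[Chapter 2]{Tsy} in the following form. If $M\ge2$ functions are $\varepsilon$-separated in a norm, and their pairwise divergences are at most a small absolute multiple of $\log M$, then the minimax risk in that norm is $\gtrsim\varepsilon$. We also use that a finite difference, with nonzero step, of a nonzero compactly supported function is nonzero.

Fix a smooth $\psi$ on $\R^t$, supported in $[-\frac18,\frac18]^t$, with $\psi(0)\neq0$ and with small $C^s$ norm.

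\step{Step 1 -- The point bump.}
For a small constant $c_1>0$, the function
\[
f(x)=G^{-s}\psi\big(Gx_1,\dots,Gx_{t-1},\ c_1G(x_t^2+\dots+x_d^2)\big)
\]
lies in $\K$. Its support has volume $O(G^{-\Dpt})$. By scaling, $\|f\|_{\alpha,\infty,q}\gtrsim G^{\alpha/2-s}$ if $t=1$, and $\|f\|_{\alpha,\infty,q}\gtrsim G^{\alpha-s}$ if $t\ge2$. Compare $f$ with $0$, taking $G$ to be a large multiple of $n^{1/(2s+\Dpt)}$. This gives the exponent $(2s-\alpha)/(4s+d)$ for $t=1$, and $(s-\alpha)/(2s+\Dpt)$ for $t\ge2$.

\step{Step 2 -- Sheets.}
Write $x=(x',x'')\in\R^t\times\R^{d-t}$. For $\vartheta_k\in\{0,1\}$, indexed by $k\in\mathbb Z^t$ with $\|k\|_\infty\le G/4$, let
$g_\vartheta(x')=G^{-s}\sum_k\vartheta_k\psi(Gx'-k)$.
Fix a smooth nonzero $\varphi$, supported in $[-1,1]$, with $|\varphi|\le1/(8d)$ and with small $C^s$ norm. Put
\[
f_\vartheta(x)=\sum_{J\subset\{t+1,\dots,d\}}(-1)^{\#J}\,g_\vartheta\Big(x'+e_1\sum_{j\in J}G^{-1}\varphi(x_j/h)\Big),
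\]
where $e_1$ is the first coordinate vector. Since $G^{-1}=h^s$, we have $f_\vartheta\in\K$. The alternating sum vanishes as soon as one $\varphi(x_j/h)$ does. Hence
\[
f_\vartheta(x)=G^{-s}\sum_k\vartheta_k\Psi(Gx'-k,\ x''/h)
\]
for a fixed nonzero $\Psi$ supported in $[-\frac14,\frac14]^t\times[-1,1]^{d-t}$. A single summand has height of order $G^{-s}$ and support of volume $O(G^{-\Dsh})$. Together with Step 1, this proves that $D$ is optimal.

By the Varshamov--Gilbert bound, there are $M$ vectors $\vartheta$, with $\log M\gtrsim G^t$, any two of which differ in a fixed fraction of their coordinates. For $z=e_1/(8NG)$, the functions $\Delta_z^N[\Psi(Gx'-k,x''/h)]$ have disjoint supports. Any two of the chosen functions therefore satisfy
\[
\|f_\vartheta-f_{\vartheta'}\|_{\alpha,p,q}\gtrsim G^{\alpha-s}h^{(d-t)/p},\qquad
\|f_\vartheta-f_{\vartheta'}\|_{L^2(\X)}^2\lesssim G^{-2s}h^{d-t}.
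\]
Taking $G$ to be a large multiple of $n^{1/(2s+\Dsh)}$ gives $\mathcal R_n(\alpha,p,q)\gtrsim n^{-r_p(\Dsh)}$ for all $p\le\infty$. The same argument, applied to the functions $g_\vartheta(x')$, gives $\mathcal R_n(\alpha,p,q)\gtrsim n^{-(s-\alpha)/(2s+t)}$. Finally, $r_p(t)=(s-\alpha)/(2s+t)$, and $r_p$ is strictly decreasing exactly when $p(s-\alpha)>2s+t$.
\end{proof}

\subsection{Upper Bounds}

Combining Theorem~\ref{thm:peak} with the global $L^2$ rate would lose a power of $n$. We instead turn Proposition~\ref{prop:remez} into a small family of linear tests. A \emph{$V$-weight} is a function $w$ on $\X$ with $\|w\|_{L^1}\le1$ and $\|w\|_{L^\infty}\le1/V$.

\begin{lemma}[Reproducing Weights]\label{lem:weights}
For each pair $(\Lambda,V)$ in Proposition~\ref{prop:remez}, there is a set $\mathcal W$ of $G^{O(1)}$ $V$-weights such that
\[
|\Lambda(f-f')|\lesssim\max_{w\in\mathcal W}\Big|\int w\,(f-f')\Big|+G^{-s+C\eta}\qquad\text{for all }f,f'\in\K .
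\]
\end{lemma}

\begin{proof}
Concatenate two lists from Lemma~\ref{lem:expand}. Let $\mathcal C$ be the symmetric convex set of sums of packets with these shapes. Let $\mathcal V$ be the set of $V$-weights supported in $B(x_0,h)$. It is convex and weak-$*$ compact in $L^\infty$.

For $F\in\mathcal C$ put $\theta=\max_{w\in\mathcal V}\int wF$. The set $\{|F|>\theta\}\cap B(x_0,h)$ has measure less than $V$. Otherwise it has a subset $A$ of measure $V$, and the weight $\operatorname{sign}(F)\mathbf 1_A/V$ gives a value above $\theta$. By Proposition~\ref{prop:remez}, there is a constant $K=O(1)$ with
\[
\sup_{F\in\mathcal C}\ \min_{w\in\mathcal V}\ \Big(\Lambda F-K\int wF\Big)\le KG^{-s}.
\]
The expression is affine in each variable and continuous in $w$. By the minimax theorem, a single $w$ works for all $F\in\mathcal C$. By symmetry, $|\Lambda F-K\int wF|\le KG^{-s}$ on $\mathcal C$.

Collect one such $w$ for each pair of lists. By Lemma~\ref{lem:expand}, $f-f'$ is within $O(G^{-s+C\eta})$ of one of the sets $\mathcal C$, uniformly on $B(x_0,h)$. Since $\|w\|_{L^1}\le1$, the claim follows.
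\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:uniform} and~\ref{thm:besov}]
For $\alpha<\alpha'$ we have $\|\cdot\|_{\alpha,p,q}\lesssim\|\cdot\|_{\alpha',p,\infty}$, and the claimed exponents are continuous in $\alpha$. It therefore suffices to take $q=\infty$ and to prove the bounds up to a factor $n^{C\eta}$. We assume that $1/(2\eta)$ is an integer.

\step{Step 1 -- The estimator.}
For a $V$-weight $w$, put $I_n(w)=2^dn^{-1}\sum_iw(X_i)Y_i$. Its mean is $\int wf$, and $\mathbb E|w(X_1)Y_1|^k\le C^kk!\,V^{1-k}$. Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\mathbb P\Big(\Big|I_n(w)-\int wf\Big|>\delta\Big)\le2\exp(-nV\delta^2/C),\qquad0<\delta\le1 .
\end{equation}
A \emph{test} is a pair $(w,\delta)$. We use two kinds.

\emph{Local tests.} Take $G=n^{1/(2s+D)}$ in case (a). When case (b) applies, also take $G=G_\ell=n^{1/(2s+D(\ell))}$ for each $\ell\in\{\frac12,\frac12+\eta,\dots,1\}$. Let $x_0$ and $z$ run over their admissible values in $n^{-1}\mathbb Z^d$. Use all the weights from Lemma~\ref{lem:weights}, with $\delta=G^{-s}n^{(2d+1)\eta}$. There are $n^{O(1)}$ such tests, and each has $nV\delta^2\ge n^\eta$.

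\emph{Global tests.} Put $p_0=2+t/s$. For each dyadic $\varepsilon\in[1/n,1]$ and each pair $f_1,f_2$ from the net~\eqref{eq:entropy}, let $A=\{|f_1-f_2|>3\varepsilon\}$. If $|A|\ge V_\varepsilon:=\varepsilon^{-p_0}n^{-1+\eta}$, use the $V_\varepsilon$-weight $\operatorname{sign}(f_1-f_2)\mathbf 1_A/|A|$ with $\delta=\varepsilon/4$. Here $nV_\varepsilon\delta^2=n^\eta\varepsilon^{-t/s}/16$.

Fix a sequence that is dense in $\K$ for the uniform norm. Let $\hat f$ be its first member with $|I_n(w)-\int w\hat f|\le2\delta$ for all tests, and let $\hat f=0$ if there is none. By~\eqref{eq:entropy}, \eqref{eq:bern} and a union bound, the following holds for large $n$ with probability at least $1-1/n$. Such a member exists, and $F=\hat f-f$ satisfies
\begin{equation}\label{eq:pass}
\Big|\int wF\Big|\le3\delta\quad\text{for every test}.
\end{equation}
Since $\K$ is bounded in $C^s$, we always have $\omega_N(F,\tau)_\infty\lesssim\tau^s$. The complementary event thus adds $O(1/n)$ to the risk. From now on we assume~\eqref{eq:pass}.

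\step{Step 2 -- Uniform norms.}
Because $F$ is Lipschitz, passing from the grid to arbitrary $x_0$ and $z$ costs $O(1/n)$. Lemma~\ref{lem:weights} and~\eqref{eq:pass} give
\[
\|F\|_{L^\infty(Q)}\lesssim\varepsilon_n:=n^{-s/(2s+D)+C\eta}.
\]
Hence $\omega_N(F,\tau)_\infty\lesssim\min\{\tau^s,\varepsilon_n\}\le\tau^\alpha\varepsilon_n^{1-\alpha/s}$. This proves Theorem~\ref{thm:uniform} if $t\ge2$ or $D=\Dsh$.

In the remaining case, put $\tau_\ell=G_\ell^{-\ell-3\eta}$. These numbers decrease in $\ell$, with consecutive ratios at most $n^{C\eta}$. The tests from case (b) give $\omega_N(F,\tau_\ell)_\infty\lesssim n^{C\eta}G_\ell^{-s}$. For $\tau\ge\tau_{1/2}$ we use the uniform bound, noting that $D(\frac12)=D$. For $\tau\le\tau_1$ we use the bound $\tau^s$. Altogether,
\[
\|F\|_{\alpha,\infty,\infty}\lesssim n^{C\eta}\max_{\ell}\ n^{-(s-\alpha\ell)/(2s+D(\ell))}.
\]
The exponent is a linear fractional function of $\ell$, so the maximum is attained at $\ell=\frac12$ or $\ell=1$. These give the two exponents in Theorem~\ref{thm:uniform}.

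\step{Step 3 -- Finite $p$.}
Fix a dyadic $\varepsilon\in[1/n,1]$, and choose net points $f_1,f_2$ within $\varepsilon$ of $\hat f,f$. The corresponding set $A$ contains $\{|F|>5\varepsilon\}$. If $|A|\ge V_\varepsilon$, then its test has $\int wF\ge\varepsilon$, contradicting~\eqref{eq:pass}. Hence $|\{|F|>5\varepsilon\}|\le\varepsilon^{-p_0}n^{-1+\eta}$. Summing over $\varepsilon$ gives $\|F\|_{L^{p_0}(\X)}^{p_0}\lesssim n^{-1+2\eta}$.

Let $p_\alpha=(2s+t)/(s-\alpha)$ and $p_\alpha\le p<\infty$, so that $p-p_0\ge\alpha p/s$. Then
\[
\omega_N(F,\tau)_p^p\lesssim n^{-1+2\eta}\min\{\tau^s,\varepsilon_n\}^{p-p_0}\le\tau^{\alpha p}\,n^{-1+2\eta}\,\varepsilon_n^{\,p-p_0-\alpha p/s}.
\]
In the same way, $\|F\|^p_{L^p(Q)}\lesssim n^{-1+2\eta}\varepsilon_n^{p-p_0}$. Substituting $\varepsilon_n$ gives $\|F\|_{\alpha,p,\infty}\lesssim n^{-r_p(D)+C\eta}$. The same bound for $p=\infty$ was obtained in Step 2. This proves Theorem~\ref{thm:besov}(ii). At $p=p_\alpha$ we have $r_p(D)=(s-\alpha)/(2s+t)$. Since $|Q|=1$, the norms increase with $p$, and Theorem~\ref{thm:besov}(i) follows.
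\end{proof}

\end{document}
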